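# A Sharp Sample-Size Threshold for the Multidimensional ν-Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional spectral density by maximizing the $\nu$-entropy subject to $M$ covariance lags computed from $T$ samples. A rational solution is known to exist when $\nu\ge d/2$. For complex Gaussian fields and every $\nu$, we prove that existence undergoes a phase transition at $T=\alpha_cM\log M$. The constant $\alpha_c$ is given by an extremal problem for band-limited functions and does not depend on the true spectrum. It vanishes exactly when $\nu\ge d/2$, and it is less than $5.2$ in every dimension. We also prove that the regularized covariance–cepstral estimator is rational and uniformly consistent whenever $T/(M\log M)\to\infty$, with no relation between $\nu$ and $d$.

## I. Introduction

The spectral density of a random field, such as the three-dimensional signal of an automotive radar, is often estimated through a moment problem. One computes finitely many sample covariances and selects the spectrum of largest entropy that reproduces them. The method is attractive because its output is expected to be rational.

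For $d\le2$ this expectation is correct. For $d\ge3$ the maximizer of the classical entropy may have a singular part, and then its rational part does not match the data [4], [5]. The same obstruction appears for Gaussian Markov fields [6].

A remedy is to change the entropy [3]. Zhu and Zorzi introduced the $\nu$-moment problem, whose regularized version has a solution $(P/Q)^\nu$ with positive trigonometric polynomials $P,Q$ if $\nu\ge d/2+1$ [2]. In [1] they lowered the condition to $\nu\ge d/2$. Their reason for wanting a small $\nu$ is that a realization of the model, when available, takes $\nu$ copies of one filter.

These conditions protect against all feasible moments, whereas the moments used in estimation come from data. The statistical results that we know concern $d=1$ [7], a fixed number of moments [8], or pseudolikelihood estimates on a finite torus [10]. Convergence for exact moments is studied in [9]. None of them decides whether a rational solution exists when $\nu<d/2$ and the number $M$ of lags grows with the sample size $T$.

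This paper answers that question. Suppose that $T/(M\log M)\to\alpha>0$. Theorem 1 shows that the covariance matching problem has a rational solution with probability tending to one if $\alpha>\alpha_c(d,\nu)$, and with probability tending to zero if $\alpha<\alpha_c(d,\nu)$. The condition of [1] is equivalent to $\alpha_c=0$. Since $\alpha_c<5.2$ always, even $\nu=1$ can be used in every dimension. Theorem 2 shows that uniform consistency holds exactly when $\alpha=\infty$, and that the estimator of [1] then needs no regularity condition either.

Theorem 1 resembles the transition for the existence of the logistic maximum likelihood estimate [11], but its mechanism is a rare local fluctuation, as in the Erdős–Rényi law [12]. We borrow the truncated second moment method from detection theory [13] and the freezing of coefficients from the theory of Toeplitz operators [14].

Section II formulates the problem, and Section III defines and studies the critical constant. Section IV analyzes a truncated dual problem. Section V proves the main results, and Section VI concludes.

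## II. Problem formulation

Let $y$ be a zero-mean stationary field on $\mathbb Z^d$, $d\ge2$. Let $\Phi$ be its spectral density with respect to the normalized Lebesgue measure $\mu$ on $\mathbb T^d$. We observe $y$ on $\{1,\dots,N\}^d$ and use the lags in $\Lambda=\{-n,\dots,n\}^d$. Put
$$T=N^d,\qquad L=2n+1,\qquad M=L^d,\qquad \tau=T/M.$$
For $\gamma$ in the grid $\mathbb G=(2\pi/N)\mathbb Z^d\subset\mathbb T^d$, let
$$Y_\gamma=T^{-1/2}\sum_t y(t)e^{-i\langle t,\gamma\rangle},\qquad I=\frac1T\sum_{\gamma\in\mathbb G}|Y_\gamma|^2\delta_\gamma .$$
As in [8], the sample covariances are $\hat c_k=\int e^{i\langle k,\theta\rangle}dI$.

Let $\mathcal T$ be the space of real-valued trigonometric polynomials with frequencies in $\Lambda$, and let $\Pi$ be the Fourier projection onto it. Fix an integer $\nu\ge1$. The dual of $\nu$-entropy maximization under the covariance constraints is the minimization of
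$$J(Q)=\int G_0(Q)\,d\mu+\int Q\,dI,\qquad 0\le Q\in\mathcal T. \tag{1}$$
Here $G_0(Q)=Q^{1-\nu}/(\nu-1)$ for $\nu>1$, and $G_0(Q)=-\log Q$ for $\nu=1$. A *rational solution* is a nonnegative $Q\in\mathcal T$ such that
$$Q^{-\nu}\in L^1,\qquad \Pi(Q^{-\nu})=\Pi I. \tag{2}$$
If it exists, it is the unique minimizer of (1), and $Q^{-\nu}$ is the spectral estimate.

For $\nu\ge2$ and fixed $\lambda>0$, the estimator of [1] also uses $\nu$-cepstral coefficients. It minimizes
$$\frac1{\nu-1}\int\Big(\frac{P^\nu}{Q^{\nu-1}}+\frac{\lambda}{P^\nu}\Big)d\mu+\int Q\,dI-\frac1T\sum_\gamma P(\gamma)\frac{|Y_\gamma|^{2a}}{a\,\Gamma(1+a)} \tag{3}$$
over nonnegative $P,Q\in\mathcal T$ with $\int P\,d\mu=1$, where $a=1-1/\nu$. The last term contains the sample $\nu$-cepstral coefficients of [8].

**Assumption 1.** The field $y$ is circular complex Gaussian. The density $\Phi$ is positive and Hölder continuous with some exponent $s\in(0,1)$. Moreover, $n\to\infty$ and $\tau/\log M\to\alpha\in(0,\infty]$.

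**Problem 1.** Under Assumption 1, determine for which $\alpha$ a rational solution exists, and for which $\alpha$ the estimate converges uniformly to $\Phi$.

We write w.h.p. for "with probability tending to one". The positive constants $c,C$ do not depend on $n$, which is always large. In particular $N>2n$.

*Local coordinates* around $\theta^*$ are $x=L(\theta-\theta^*)/2\pi$. In them we multiply measures by $M$ and extend everything periodically to $\mathbb R^d$. Thus $\mu$ becomes $dx$, and $I$ becomes $\tau^{-1}\sum|Y_\gamma|^2\delta_{x_\gamma}$. One period is tiled by $M$ unit cubes, called *cells*.

For $v\in\mathcal T$ we use Bernstein's inequality and the bound $\|v\|_\infty\le\sqrt M\|v\|_{L^2(\mu)}$. In local coordinates, $v$ is reproduced by a fixed Schwartz kernel whose Fourier transform equals one on $[-\frac12,\frac12]^d$. Two standard facts follow. First,
$$\sum_{\rm cells}\sup v^2\le CM\|v\|^2_{L^2(\mu)}.$$
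Second, a bound on $\int|v|(1+|x|)^{-k}dx$ makes $v$ and each of its derivatives $O((1+|x|)^k)$.

Finally, write $Y=A\xi$, where $\xi$ is standard complex Gaussian and $A=\Sigma^{1/2}$. The covariance matrix is
$$\Sigma_{\gamma\gamma'}=\int\Phi(\theta) D(\theta-\gamma)\overline{D(\theta-\gamma')}\,d\mu,\qquad D(\theta)=T^{-1/2}\sum_te^{i\langle t,\theta\rangle}.$$
The translates of $D$ by $\mathbb G$ are orthonormal, so $\min\Phi\le\Sigma\le\max\Phi$. Since $|D|^2$ is the Fejér kernel, Bessel's inequality gives, for the coordinate vectors $e_\gamma$,
$$|(\Sigma-\Phi(\gamma))e_\gamma|\le CN^{-s/2},\qquad |(A-\Phi(\gamma)^{1/2})e_\gamma|\le CN^{-s/2}. \tag{4}$$
The second bound follows from the first on applying $(A+\Phi(\gamma)^{1/2})^{-1}$.

## III. The local problem and the critical constant

Let $\mathrm{PW}$ be the space of real functions in $L^2(\mathbb R^d)$ with spectrum in $[-\frac12,\frac12]^d$. Its elements vanish at infinity and satisfy $\|H\|_\infty\le\|H\|_2$. The projection $\Pi_\infty$ onto $\mathrm{PW}$ is convolution with $\prod_i\operatorname{sinc}x_i$, where $\operatorname{sinc}x=\sin(\pi x)/\pi x$. It also maps finite measures into $\mathrm{PW}$.

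Let $\mathcal D\subset\mathrm{PW}$ be the dense subspace of functions whose Fourier transform is smooth and compactly supported in the open cube. Fix a strictly positive $\chi\in\mathcal D$, for instance a Gaussian convolved with a nonzero square belonging to $\mathcal D$.

Call $(q,\sigma)$ *admissible* if $0\le q\in1+\mathrm{PW}$, the function $q^{-\nu}$ is locally integrable, and $\sigma$ is a finite nonnegative measure on $\{q=0\}$. Its *data* are
$$b(q,\sigma)=\Pi_\infty(q^{-\nu}-1+\sigma).$$
The *cost* of $b\in\mathrm{PW}$ is
$$\mathcal E(b)=\sup_{H\in\mathrm{PW},\ H<1}\int\big[Hb+H+\log(1-H)\big]dx .$$
This functional is convex and weakly lower semicontinuous, and $\mathcal E(0)=0$. Define
$$\kappa_{d,\nu}=\inf\{\mathcal E(b(q,\sigma)):\ (q,\sigma)\text{ admissible},\ q\text{ has a zero}\},\qquad \alpha_c=1/\kappa_{d,\nu}. \tag{5}$$

Put $\psi(f)=f-1-\log f$. We shall use the bounds
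$$\mathcal E(\Pi_\infty(f-1+\sigma))\le\int\psi(f)\,dx+\sigma(\mathbb R^d),\qquad \mathcal E(b(q,\sigma))\ge\int\psi(1/q)\,dx. \tag{6}$$
The first follows from $Hf+\log(1-H)\le\psi(f)$. For the second, take $H=t(1-q)$ with $t\uparrow1$, and use $(1-q)q^{-\nu}\ge(1-q)/q$ and $\log(1-t+tq)\ge t\log q$.

**Proposition 1.** *We have $\alpha_c=0$ if and only if $\nu\ge d/2$. In all cases $\alpha_c\le(\log2-\frac12)^{-1}<5.2$. For $\nu=1$,*
$$\kappa_{d,1}=\inf\Big\{\int\Big(\frac1q-1+\log q\Big)dx:\ 0\le q\in1+\mathrm{PW},\ q(0)=0\Big\},$$
*and $\alpha_c(d,1)\to2$ as $d\to\infty$.*

*Proof.* Near a zero $x_0$ we have $q\le C|x-x_0|^2$, so the set in (5) is empty if $\nu\ge d/2$. If $\nu<d/2$, then $q=1-\prod_i\operatorname{sinc}x_i$ has finite cost by (6). The formula for $\kappa_{d,1}$ also follows from (6).

If $q=1+v$ has a zero, then $\|v\|_2\ge1$. Replacing $v$ by $v/\|v\|_2$ does not increase
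$$\psi(1/q)=v^2\int_0^1t(1+tv)^{-2}dt. \tag{7}$$
After this replacement $|v|\le1$, so $\kappa_{d,\nu}\ge\int_0^1t(1+t)^{-2}dt=\log2-\frac12$.

The expression (7) is also at least $v^2/2-2|v|^3/3$. The sharp Hausdorff–Young inequality [17] gives $\|v\|_3\le(3/4)^{d/6}\|\hat v\|_{3/2}\le(3/4)^{d/6}$. Combining this with the trial function above,
$$\frac12-\frac23\Big(\frac34\Big)^{d/2}\le\kappa_{d,1}\le\frac12+\sum_{k\ge3}\Big(\int_{\mathbb R}|\operatorname{sinc}x|^kdx\Big)^d .$$
The last integrals are less than one and are $O(k^{-1/2})$. Hence the sum tends to zero as $d\to\infty$. ∎

Call a zero *nondegenerate* if the Hessian there is positive definite.

**Lemma 1.** *(a) If $(q,\sigma)$ and $(q',\sigma')$ are admissible with data $b$ and $b'$, then*
$$\frac{\|q'-q\|_2}{1+\|q'-q\|_2}\le C_q\|b'-b\|_2 .$$

*(b) Let $\nu<d/2$, and let nonnegative functions $q_j$ converge to $q$ in $C^2_{\rm loc}$. Then the $q_j^{-\nu}$ are uniformly integrable near each nondegenerate zero of $q$, for large $j$.*

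*Proof.* Part (a) follows from $q'\le\|q\|_\infty+\|q'-q\|_2$ and
$$\int(q'-q)(b-b')=\int(q'-q)(q^{-\nu}-q'^{-\nu})+\int q'd\sigma+\int q\,d\sigma'\ge\int\frac{(q'-q)^2}{q^\nu q'}.$$
In (b), the $q_j$ are eventually uniformly convex on a fixed ball around the zero. There $q_j\ge c|x-x_j|^2$, where $x_j$ is the minimizer on the ball. ∎

**Lemma 2.** *For $0<r<\kappa_{d,\nu}$ there is $\delta>0$ such that every positive $q\in1+\mathrm{PW}$ with $\mathcal E(b(q,0))\le r$ satisfies $\delta\le q\le1/\delta$.*

*Proof.* Let $q_j$ be such functions. We may translate them freely. Suppose that $q_j(0)=\max q_j\to\infty$. A subsequence of $q_j/q_j(0)$ converges locally uniformly to a nonzero band-limited function, which is real analytic. Hence $q_j\to\infty$ almost everywhere, contradicting (6) by Fatou's lemma. So the $q_j$ are uniformly bounded, and (6) and (7) bound $\|q_j-1\|_2$.

The choice $H=b/(2\|b\|_2)$ gives $\mathcal E(b)\ge\|b\|_2/2-1/4$. Thus $b_j=b(q_j,0)$ is bounded in $\mathrm{PW}$. Testing with translates of $\chi$ shows that the measures $q_j^{-\nu}dx$ have uniformly bounded mass on unit cubes.

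Along a subsequence, therefore, $q_j\to q$ locally uniformly, $q_j^{-\nu}dx\to q^{-\nu}dx+\sigma$ vaguely with $(q,\sigma)$ admissible, and $b_j\to b(q,\sigma)$ weakly. The limit has cost at most $r$, so $q$ has no zero. This excludes $q_j(0)\to0$. ∎

A *profile* is a continuous function $f>0$ that equals one outside a compact set.

**Lemma 3.** *For $r>\kappa_{d,\nu}$ there is a profile $f$ with $\int\psi(f)<r$ and the following property. For every admissible pair $(q,\sigma)$ with data $\Pi_\infty(f-1)$, all zeros of $q$ are nondegenerate and $\sigma\ne0$.*

*Proof.* Take a pair $(q_0,\sigma_0)$ in (5) whose data $b_0$ have cost less than $r$. The function $q_0^{-\nu}$ is bounded below. Hence (6), applied to $q_0^{-\nu}+z$ with small $z\in\mathrm{PW}$, bounds $\mathcal E$ near $b_0$. By convexity, $\mathcal E$ is continuous at $b_0$.

Approximate $\sigma_0$ weakly by a nonzero measure $\sigma_1\ge0$ with finite support $\{x_1,\dots,x_k\}\subset\{q_0=0\}$. Put
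$$q_1=q_0+\varepsilon\chi\prod_i|x-x_i|^2 .$$
The zeros of $q_1$ are exactly the $x_i$, and they are nondegenerate. By dominated convergence we can make $b_1=b(q_1,\sigma_1)$ so close to $b_0$ that $\mathcal E(b_1)<r$.

Now consider admissible pairs $(q,\sigma)$ whose data tend to $b_1$. By Lemma 1(a), $q\to q_1$ uniformly with all derivatives. Thus the zeros of $q$ are eventually nondegenerate. If $\sigma=0$ along a subsequence, Lemma 1(b) gives $b_1=b(q_1,0)$, contradicting $\int\chi\,d\sigma_1>0$. The required property therefore holds for all data in a neighborhood of $b_1$.

It remains to find a profile with data in that neighborhood. Let $\mathcal E_0(b)$ be the infimum of $\int\psi(f)$ over profiles with $\Pi_\infty(f-1)=b$. This function is convex and nonnegative, and its conjugate is
$$\mathcal E_0^*(H)=\sup_f\int[H(f-1)-\psi(f)].$$
For $H<1$ this equals $-\int[H+\log(1-H)]$, as one sees by cutting off $f=1/(1-H)$. It is infinite if $H>1$ somewhere. Functions with $\max H=1$ do not affect the biconjugate, because $\mathcal E_0^*(tH)\le t\mathcal E_0^*(H)$ for $0<t<1$. Hence $\mathcal E=\mathcal E_0^{**}$. By the Fenchel–Moreau theorem, $\mathcal E$ is the lower semicontinuous envelope of $\mathcal E_0$, which provides $f$. ∎

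## IV. A truncated dual problem

Up to a constant, both (1) and (3) have the form
$$\int G_0(U)\,d\mu-\int U\cdot dX,\qquad X=\frac1T\sum_\gamma \mathsf x(Y_\gamma)\delta_\gamma,\qquad U\in\mathcal U .$$

- For (1), take $U=Q$, $\mathcal U=\mathcal T$ and $\mathsf x(Y)=-|Y|^2$. Put $U_0=\Phi^{-1/\nu}$.
- For (3), take $U=(P,Q)$ and $\mathcal U=\{U\in\mathcal T^2:\int P\,d\mu=1\}$, with
$$G_0=\frac{P^\nu Q^{1-\nu}+\lambda P^{-\nu}}{\nu-1},\qquad \mathsf x(Y)=\Big(\frac{|Y|^{2a}}{a\Gamma(1+a)}-\frac\lambda a,\ -|Y|^2\Big).$$
Put $U_0=(1,\Phi^{-1/\nu})$.

In both cases (4) gives $\mathbb E\,\mathsf x(Y_\gamma)=\nabla G_0(U_0(\gamma))+o(1)$, uniformly in $\gamma$.

Choose a compact interval or ellipse in the open positive orthant whose interior contains the range of $U_0$. The Hessian of $G_0$ is positive definite (for (3), see [1, Lemma 1]). So there is a smooth function $G$ on the whole space that agrees with $G_0$ on this set and satisfies $K^{-1}\le\nabla^2G\le K$ for some $K$. To obtain it, cut off $G_0$ outside a neighborhood of the set. Then add a large multiple of a smooth convex function that vanishes on the set, has positive definite Hessian outside it, and is quadratic at infinity.

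Let $\tilde U$ be the minimizer over $\mathcal U$ with $G$ in place of $G_0$ and with no sign constraint. If $\Pi_0$ is the orthogonal projection onto $\mathcal U-\mathcal U$, then
$$\Pi_0\nabla G(\tilde U)=\Pi_0X,\qquad \|\tilde U-\tilde U'\|_2\le K\|\Pi(X-X')\|_2 . \tag{8}$$
Here primes refer to a second set of data. Whenever $\tilde U$ takes its values in the chosen set, it is a positive solution of the original problem and matches the covariances exactly.

### A. Fluctuations

**Lemma 4.** *Let $F$ be a real function of $\tilde U$ that is 1-Lipschitz for the norm $\sqrt M\|\cdot\|_2$. Then $\operatorname{Var}F\le C/\tau$ and, for each $k$,*
$$\mathbb P\big(|F-\mathbb EF|>C_k\sqrt{\log M/\tau}\big)\le M^{-k}.$$
*Moreover, $\|\tilde U-\mathbb E\tilde U\|_\infty\le C\sqrt{\log M/\tau}$ w.h.p., and $\mathbb E\|\tilde U-U_0\|_2^2\to0$.*

*Proof.* Let $B(Y)^2$ be the largest $I$-mass of a cell in local coordinates. Each cell contains $O(\tau)$ grid points, and $\log M=O(\tau)$. Gaussian concentration and a union bound give
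$$\mathbb P(B>C+t)\le e^{-c\tau t^2}. \tag{9}$$
We have $|\mathsf x(z)-\mathsf x(z')|\le C(1+|z|+|z'|)|z-z'|$. Test $X-X'$ against a trigonometric polynomial, apply the Cauchy–Schwarz inequality, and sum over cells. With (8) this yields
$$\sqrt M\|\tilde U-\tilde U'\|_2\le C\tau^{-1/2}\big(1+B(Y)+B(Y')\big)|\xi-\xi'|. \tag{10}$$

The Maurey–Pisier inequality [15] states that $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla_\xi F\|_{L^p}$ for $p\ge2$. By (9) and (10), the right side is at most $C(\sqrt{p/\tau}+p/\tau)$. Take $p=2$ and $p=k\log M$. The uniform bound follows by applying this to point values on a net of $O(M)$ points and using Bernstein's inequality.

By the Gaussian Poincaré inequality, each Fourier coefficient of $X$ has variance $O(1/T)$. Hence $\mathbb E\|\Pi(X-\mathbb EX)\|_2^2=O(1/\tau)$. Also $\Pi\mathbb EX\to\nabla G(U_0)$ in $L^2$, because the grid integrates products of two elements of $\mathcal T$ exactly. Now apply (8), taking for $\tilde U'$ the Fejér mean of $U_0$ and $X'=\nabla G(\tilde U')\,d\mu$. ∎

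### B. Bias

We need the mean of $\tilde U$ to converge at every frequency. This does not follow from (8), and the norm of $\Pi$ on $L^\infty$ is of order $(\log n)^d$. We use weighted norms instead. With $\beta=1-s/d$ and $1\le R\le L/4$, put
$$\omega(\theta)=\prod_{i=1}^d\big(R/L+|\theta_i-\theta_i^*|\big)^{-\beta},\qquad \|v\|_\omega^2=\int|v|^2\omega\,d\mu .$$
Distances are taken on the circle. Each factor is an $A_2$ weight, uniformly in $R/L$ and $\theta^*$. Fourier partial sums and the Hardy–Littlewood maximal operator in each variable are therefore uniformly bounded in this norm [16]. Also $c\le\omega\le M$ and $\int\omega\,d\mu\le C$.

**Lemma 5.** *Let $w_0$ be an $s$-Hölder symmetric matrix function with $K^{-1}\le w_0\le K$. There is $\eta>0$ such that, for every $K_0$, there are $R$ and $C$ with the following property.*

*Let $w$ be symmetric with $K^{-1}\le w\le K$. Suppose that, in local coordinates, $E=\{|w-w_0|>\eta\}$ has measure at most $K_0$ in every cube of side $R$. Then, for large $n$ and all $\theta^*$,*
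$$\|v\|_\omega\le C\|\Pi_0(wv)\|_\omega,\qquad v\in\mathcal U-\mathcal U .$$
*The constants depend on $w_0$ only through $K$ and its Hölder norm.*

*Proof.* The difference $\Pi(wv)-\Pi_0(wv)$ is a constant of size at most $K\|v\|_2\le K^2\|\Pi_0(wv)\|_2$. So it suffices to bound $\|v\|_\omega$ in terms of $g=\Pi(wv)$, for any $v$ with components in $\mathcal T$.

*Step 1: the case $w=w_0$, with a constant independent of $R$.* We use induction on the number of variables, keeping $\beta$ fixed and allowing any factors of $\omega$ to be omitted. The case of no variables is trivial.

Regard $v$ as a function of $t=\theta_1$ with values in the weighted space of polynomials in the other variables. Let $\mathcal A(t)$ be multiplication by $w_0(t,\cdot)$ followed by the projection in those variables. It is Hölder in $t$, and its inverse is uniformly bounded by induction. With the Dirichlet kernel $D_n$,
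$$\mathcal A(t)v(t)-g(t)=\frac1{2\pi}\int D_n(t-t')[\mathcal A(t)-\mathcal A(t')]v(t')\,dt' .$$
Consequently
$$\|v(t)\|\le C\|g(t)\|+C\int|t-t'|^{s-1}\|v(t')\|\,dt'.$$
The part of the integral with $|t-t'|<\varepsilon$ is at most $C\varepsilon^s$ times the maximal function of $\|v(\cdot)\|$. It can be absorbed after taking weighted norms. The rest is bounded by the norm of $v$ with the first factor of $\omega$ omitted.

Repeating this for each variable gives $\|v\|_\omega\le C\|g\|_\omega+C\|v\|_2$. Finally, $\|v\|_2\le K\|g\|_2$.

*Step 2: general $w$.* In local coordinates, let $S$ and $S^+$ be smooth even Fourier multipliers with values in $[0,1]$. The first equals one on $[-\frac12+\varepsilon,\frac12-\varepsilon]^d$ and is supported in $(-\frac12,\frac12)^d$. The second equals one on $[-\frac12,\frac12]^d$ and is supported in $[-\frac12-\varepsilon,\frac12+\varepsilon]^d$. Then $\Pi S=S$ and $\Pi-S=\Pi(S^+-S)$.

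Let $o(1)$ denote a quantity that is small, for fixed $\varepsilon$, when $R$ and then $n$ are large. We have
$$\omega(x)/\omega(x')\le\prod_i(1+2\pi|x_i-x_i'|/R),$$
and the kernels decay rapidly. Young's inequality therefore gives $\|Su\|_\omega\le C_\varepsilon\|u\|_\omega$ and
$$\|w_0Su-S(w_0u)\|_\omega+\|Su-\omega^{-1}S(\omega u)\|_\omega\le o(1)\|u\|_\omega . \tag{11}$$
For $u$ supported in $E$ we also have
$$\|(\Pi-S)u\|_\omega\le\big(C\sqrt{\varepsilon K_0}+o(1)\big)\|u\|_\omega . \tag{12}$$
Indeed, the kernel of $S^+-S$ has $L^2$ norm $O(\sqrt\varepsilon)$, and its part outside $|x|\le R$ contributes $o(1)$. For the remaining part, split $u$ over cubes of side between $R/2$ and $R$. On each cube $\|u\|_1\le\sqrt{K_0}\|u\|_2$, and $\omega$ varies by a bounded factor over its $R$-neighborhood. Young's inequality and bounded overlap give (12).

Take $u=1_Ew_0^{-1}(w-w_0)v$ and $v_1=v+Su$. Then
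$$\Pi(w_0v_1)=g-\Pi\big(1_{E^c}(w-w_0)v\big)-(\Pi-S)(w_0u)+\Pi\big(w_0Su-S(w_0u)\big).$$
By Step 1, (11) and (12),
$$\|v_1\|_\omega\le C\|g\|_\omega+C\big(\eta+\sqrt{\varepsilon K_0}+o(1)\big)\|v\|_\omega,$$
where $C$ is independent of $\eta$, $\varepsilon$, $K_0$ and $R$.

The components of $S(\omega u)$ lie in $\mathcal T$, so $\int wv\cdot S(\omega u)=\int g\cdot S(\omega u)$. Using (11) again,
$$K^{-1}\|v\|_\omega^2\le\int\omega\,wv\cdot(v_1-Su)\,d\mu\le\big(K\|v_1\|_\omega+C_\varepsilon\|g\|_\omega+o(1)\|v\|_\omega\big)\|v\|_\omega .$$
Choose $\eta$, then $\varepsilon$, then $R$, and absorb the multiples of $\|v\|_\omega^2$. ∎

**Proposition 2.** $\|\mathbb E\tilde U-U_0\|_\infty\to0$.

*Proof.* Keep $G$ fixed and replace $\Phi$ by $(1-t)\Phi(0)+t\Phi$, $0\le t\le1$. The preceding estimates are uniform in $t$, and $\Delta_n(t)=\|\mathbb E\tilde U-U_0\|_\infty$ is continuous in $t$. At $t=0$ the polynomial $\mathbb E\tilde U$ is invariant under $\mathbb G$, hence constant. So $\Delta_n(0)\to0$ by Lemma 4. It suffices to find $\eta'>0$ such that $\Delta_n(t)\le\eta'$ implies $\Delta_n(t)=o(1)$, uniformly in $t$.

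Let $w_0=\nabla^2G(U_0)$ and take $\eta$ from Lemma 5. Choose $\eta'$ so that $|\nabla^2G(U)-w_0(\theta)|\le\eta$ whenever $|U-U_0(\theta)|\le3\eta'$. Assume $\Delta_n(t)\le\eta'$.

Let $h\in\mathbb G$ be so small that $|U_0(\cdot+h)-U_0|\le\eta'$. Build $A^h$, $X^h$ and $\tilde U^h$ from the density $\Phi(\cdot+h)$ and the same noise $\xi$. Then $\tilde U^h$ has the law of $\tilde U(\cdot+h)$. The difference $v=\tilde U^h-\tilde U$ satisfies
$$\Pi_0(wv)=\Pi_0(X^h-X),\qquad w=\int_0^1\nabla^2G(\tilde U+zv)\,dz .$$

At each point of $E$, either $\tilde U$ or $\tilde U^h$ differs from its mean by more than $\eta'$. Apply Lemma 4 to the local $L^2$ norm of $\tilde U-\mathbb E\tilde U$ on a cube of side $2R$. Its mean is $O(R^{d/2}\tau^{-1/2})=o(1)$. It is therefore bounded by a constant independent of $R$, except with probability $M^{-5}$. Chebyshev's inequality and a union bound show that the hypothesis of Lemma 5 holds, with $K_0$ independent of $R$, outside an event of probability $O(M^{-4})$.

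The matrix square root is Lipschitz on uniformly positive matrices, so $\|A^h-A\|\le C|h|^s$. Hence $S^+(X^h-X)$ has fourth moment $O(|h|^{4s})$ at each point. Since $\Pi=\Pi S^+$,
$$\mathbb E\|\Pi(X^h-X)\|_\omega^2\le C|h|^{2s},\qquad \mathbb E\|\Pi(X^h-X)\|_2^4\le C|h|^{4s}.$$
Use Lemma 5 off the exceptional event, and use (8) and $\omega\le M$ on it. For $V=\mathbb E\tilde U$ we obtain
$$\|V(\cdot+h)-V\|_\omega\le C|h|^s$$
for every center $\theta^*$. Thus the mean of $|V(\cdot+h)-V|$ over any cube in $\mathbb T^d$ of side $r\ge c/L$ is at most $Cr^{-s/2}|h|^s$.

Choose a multiple $r_0$ of $2\pi/N$ in $[1/(2n),1/n]$. Let $V_r(\theta)$ be the mean of $V$ over $\theta+[0,r]^d$. Splitting a cube into $2^d$ parts gives $\|V_{2r}-V_r\|_\infty\le Cr^{s/2}$ for small $r=2^jr_0$.

By Bernstein's inequality, $V(\cdot+r_0e_i)-V$ has at least half its maximal modulus on some cube of side $c/L$. Together with Taylor's formula this gives
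$$r_0\|\partial_iV\|_\infty\le2\|V(\cdot+r_0e_i)-V\|_\infty\le Cr_0^{s/2}.$$
Summing over scales, $\|V-V_r\|_\infty\le Cr^{s/2}$. Therefore
$$\Delta_n(t)\le Cr^{s/2}+Cr^{-d/2}\|V-U_0\|_2 .$$
Let $r\to0$ slowly and use Lemma 4. ∎

## V. The threshold $T=\alpha_cM\log M$

### A. Existence above the threshold

**Proposition 3.** *If $\alpha_c<\alpha<\infty$, then w.h.p. (2) has a solution with $c\le Q\le C$.*

*Proof.* Choose $1/\alpha<r_1<r<\kappa_{d,\nu}$ and take $\delta$ from Lemma 2. Let $G=G_0$ on the interval
$$\big[\tfrac\delta4\min\Phi^{-1/\nu},\ \tfrac4\delta\max\Phi^{-1/\nu}\big],$$
and write $\tilde Q$ for $\tilde U$. We claim that, for large $n$ and all $\theta$,
$$\mathbb P\big(\tilde Q(\theta)\Phi(\theta)^{1/\nu}\notin[\delta/2,2/\delta]\big)\le e^{-r_1\tau}. \tag{13}$$
Note that $Me^{-r_1\tau}\to0$ and that $\|\tilde Q\|_\infty\le C$ w.h.p. So (13), a fine net of $O(M)$ points and Bernstein's inequality put all values of $\tilde Q$ in the chosen interval w.h.p. This proves the proposition.

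Suppose that (13) fails along a subsequence at points $\theta_n\to\theta^*$. Rescale $y$, and $G$ with it, so that $\Phi(\theta^*)=1$. Use local coordinates around $\theta_n$.

By Lemma 4 and Proposition 2, there are $\varepsilon_n\to0$ and sets $\Omega_n$ of values of $\xi$, of probability at least $1/2$, on which
$$B\le C,\qquad\|\tilde Q\|_\infty\le C,\qquad|\tilde Q-1|\le\varepsilon_n\ \text{ for }|x|\le1/\varepsilon_n .$$
For large $C'$, each of the following events has probability $o(e^{-r_1\tau})$:

1. $\operatorname{dist}(\xi,\Omega_n)>C'\sqrt\tau$.
2. $B>C'$.
3. $\int\varphi\,dI+\int\log(1-\varphi)\,dx>r$, for a fixed continuous, compactly supported $\varphi<1$.

The first bound is Gaussian concentration, and the second is (9). For the third, (4) and $\tau=O(\log N)$ show that the $O(\tau)$ variables $Y_\gamma$ involved have covariance $\mathrm{Id}+o(1)$ in operator norm. Hence
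$$\log\mathbb E\,e^{\tau\int\varphi\,dI}=-\tau\int\log(1-\varphi)\,dx+o(\tau),$$
and Markov's inequality applies.

Take a countable family of $H\in\mathcal D$ dense in $\{H\in\mathrm{PW}:H<1\}$. Let $\varphi$ run through their products with a sequence of cutoffs increasing to one. By a diagonal argument, we can choose $\xi_n'$ in the event in (13) that avoid events 1 and 2 and eventually avoid each event of type 3.

Compare $\xi_n'$ with a nearby point of $\Omega_n$. By (10), the two solutions differ by a bounded amount in $L^2(dx)$ over one period. Along a subsequence, $\tilde Q_n'$ therefore converges boundedly and locally uniformly to some $q\in1+\mathrm{PW}$ with $q(0)\notin(\delta/2,2/\delta)$.

The periodization of $H\in\mathcal D$ lies in $\mathcal T$. So (8) gives
$$\int H\,dI_n'=-\int H\,G'(\tilde Q_n')\,dx\to-\int H\,G'(q)\,dx .$$
The bound on $B$ allows us to remove the cutoffs. We conclude that $b=\Pi_\infty(-G'(q)-1)$ has $\mathcal E(b)\le r$.

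The map $v\mapsto\Pi_\infty(G'(1+v)+1)$ is Lipschitz and strongly monotone on $\mathrm{PW}$, so it is a homeomorphism. Hence there is a path $q_t$ from $1$ to $q$, continuous in the uniform norm, with $\Pi_\infty(-G'(q_t)-1)=tb$. By convexity, $\mathcal E(tb)\le r$.

Whenever $\delta/2\le q_t\le2/\delta$, we have $tb=b(q_t,0)$, and Lemma 2 gives $\delta\le q_t\le1/\delta$. By continuity the latter bounds hold at $t=1$. This contradicts the value of $q(0)$. ∎

### B. Nonexistence below the threshold

The next result says that every profile of small enough cost occurs somewhere in the periodogram and determines the solution near that place.

**Proposition 4.** *Let $\alpha<\infty$, and let $f$ be a profile with $\alpha\int\psi(f)<1$. Let $\mathcal S_n$ be sets of data $Y$ for which (2) is solvable, with $\limsup\mathbb P(Y\in\mathcal S_n)>0$.*

*Then, along a subsequence, there are data in $\mathcal S_n$, with solutions $Q_n'$, and centers $\theta_n$ with the following property. After rescaling so that $\Phi(\theta_n)\to1$, and in local coordinates around $\theta_n$,*
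$$Q_n'\to q\ \text{ in }C^2_{\rm loc},\qquad (Q_n')^{-\nu}dx\to q^{-\nu}dx+\sigma\ \text{ vaguely},$$
*where $(q,\sigma)$ is admissible with data $\Pi_\infty(f-1)$.*

*Proof. Step 1: planting the profile.* Choose $\theta_n$ uniformly in $\mathbb G$, independently of $Y$. Put $F=\operatorname{diag}(f(x_\gamma))$ and $Y'=F^{1/2}Y$. We show that the laws of $Y'$ and $Y$ have total variation distance $o(1)$.

By (4), the commutator of $F^{1/2}$ and $A$ has Hilbert–Schmidt norm $O(\tau N^{-s/2})=o(1)$. For each center, the covariances of $Y'$ and $AF^{1/2}\xi$ are thus uniformly well conditioned and differ by $o(1)$ in that norm. Their relative entropy tends to zero. It remains to compare $F^{1/2}\xi$ with $\xi$.

Choose $m\asymp M$ centers for which the supports of $f-1$ are disjoint. The uniform mixture over $\mathbb G$ is an average of translates of the mixture over these centers. The latter has likelihood ratio $m^{-1}\sum_j Z_j$, where the $Z_j$ are independent copies of
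$$Z=\prod_\gamma f(x_\gamma)^{-1}\exp\big((1-1/f(x_\gamma))|\xi_\gamma|^2\big).$$
Under the law tilted by $Z$, Chebyshev's inequality gives $\tau^{-1}\log Z\to\int\psi(f)$ in probability. Hence $\mathbb E[Z;Z>m^{1-\varepsilon}]\to0$ for some $\varepsilon>0$. Truncating at this level,
$$\mathbb E\Big|\frac1m\sum_jZ_j-1\Big|\le2\,\mathbb E[Z;Z>m^{1-\varepsilon}]+m^{-\varepsilon/2}\to0 .$$

*Step 2: the minimizer for the original data.* We show that w.h.p. (1) has a minimizer $Q$ with $\int Q\,d\mu\le C$, and that $Q\to U_0=\Phi^{-1/\nu}$ in measure, in probability. This $Q$ need not satisfy (2).

Divide each cell into cubes of side $\ell$. Let $\bar I$ be the density obtained by averaging $I$ over these cubes. For $0\le Q\in\mathcal T$, let $Q_-$ be its minimum on each cube. The reproducing kernel gives $\int(Q-Q_-)d\mu\le C\ell\int Q\,d\mu$. Also $\int Q\,dI\ge\int Q_-\bar I\,d\mu$.

First fix a small $\ell$. Since $\Sigma\ge\min\Phi$, the probability that $\bar I<\varepsilon$ on a given cube is at most $(C\varepsilon)^{c\tau}$. For small $\varepsilon$ this is at most $M^{-2}$. So w.h.p.
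$$\int Q\,dI\ge c\int Q\,d\mu\qquad\text{for all }0\le Q\in\mathcal T .$$
Jensen's inequality and lower semicontinuity now give a minimizer, and $J(Q)\le J(1)$ gives $\int Q\,d\mu\le C$.

Next let $\ell\to0$ so slowly that $\tau\ell^d\to\infty$. Then $W=\min(\bar I,\Phi)\to\Phi$ in $L^1$, in probability. Comparison with the Fejér mean of $U_0$ gives
$$\int[G_0(Q)+QW]\,d\mu\le\int[G_0(U_0)+U_0\Phi]\,d\mu+o_{\mathbb P}(1).$$
We have $W\ge\Phi-o(1)$ outside a set of measure $p=o_{\mathbb P}(1)$. By Jensen's inequality, that set contributes at least $pG_0(C/p)=o_{\mathbb P}(1)$ to the left side. On its complement, the nonnegative function $G_0(Q)+Q\Phi-G_0(U_0)-U_0\Phi$ therefore has integral $o_{\mathbb P}(1)$. Strict convexity gives convergence in measure.

*Step 3: choice of a sample.* Average over $\theta_n$ and apply Markov's inequality. With probability as close to one as we wish, $\int Q(1+|x|)^{-d-1}dx$ is bounded in local coordinates. Also, in probability, $Q-U_0(\theta_n)\to0$ locally in measure and $I-\Phi(\theta_n)dx\to0$ vaguely. By Step 1, $\limsup\mathbb P(Y'\in\mathcal S_n)>0$.

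We can therefore fix a subsequence of samples and convergent centers with $Y'\in\mathcal S_n$ and $B(Y)\le C$ such that, after rescaling,
$$0\le Q\le C(1+|x|)^{d+1},\qquad Q\to1\text{ locally uniformly},\qquad I\to dx\text{ vaguely}.$$

*Step 4: passage to the limit.* Let $Q'$ solve (2) for $Y'$, and put $v=Q'-Q$. The one-sided derivative of $J$ at $Q$ in the direction $v$ is nonnegative. Computing it by monotone convergence and using (2) for $Q'$, we get
$$e_n:=\int_{[-L/2,L/2]^d}v\,(Q^{-\nu}-Q'^{-\nu})\,dx\le\int v\,(1-f)\,dI . \tag{14}$$
The integrand on the left is nonnegative.

Put $a_n=\int|v|(1+|x|)^{-(\nu+1)(d+1)}dx$. This is comparable to the same integral over the centered period. Where $Q'\ge2Q$, the integrand in (14) is at least $|v|Q^{-\nu}/2$. Elsewhere $|v|\le Q$. Thus $a_n\le C(1+e_n)$.

Suppose that $a_n\to\infty$ along a subsequence. Passing to a further subsequence, $v/a_n$ converges locally uniformly to some $V\ge0$. Fatou's lemma and (14) give $\int V\le\int V(1-f)<\infty$, so $V=0$. But then (14) gives $e_n/a_n\to0$, a contradiction.

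So $a_n$ is bounded. Along a subsequence, $Q'\to q$ in $C^2_{\rm loc}$ with a uniform polynomial bound, and $q$ has spectrum in $[-\frac12,\frac12]^d$. By (14) and Fatou's lemma, $\int(q-1)(1-q^{-\nu})<\infty$. Hence $q-1\in L^1+L^2$, and the reproducing kernel shows that $q-1\in\mathrm{PW}$.

Finally, for $H\in\mathcal D$,
$$\int HQ'^{-\nu}dx=\int H\,dI'\to\int Hf\,dx.$$
Translates of $\chi$ bound the mass of $Q'^{-\nu}dx$ on unit cubes. A vague limit point has the form $q^{-\nu}dx+\sigma$, where $(q,\sigma)$ is admissible and has the stated data. ∎

The main results now follow.

**Theorem 1.** *Let Assumption 1 hold, let $\nu\ge1$, and let $\alpha_c$ be given by (5).*

1. *If $\alpha>\alpha_c$, then w.h.p. there is $Q\in\mathcal T$ with $c\le Q\le C$ such that $Q^{-\nu}$ matches all sample covariances in $\Lambda$.*
2. *If $\alpha<\alpha_c$, then w.h.p. there is no nonnegative $Q\in\mathcal T$ such that $Q^{-\nu}$ matches them.*

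*Proof.* For finite $\alpha$, the first claim is Proposition 3. For $\alpha=\infty$, Lemma 4 and Proposition 2 give $\|\tilde U-U_0\|_\infty\to0$ in probability, so the truncation is inactive w.h.p.

If $\alpha<\alpha_c$, then $\nu<d/2$. Take $f$ from Lemma 3 with $\kappa_{d,\nu}<r<1/\alpha$. If the second claim failed, Proposition 4 would give a pair $(q,\sigma)$ with data $\Pi_\infty(f-1)$. By Lemma 3, $\sigma\ne0$ and all zeros of $q$ are nondegenerate. But Lemma 1(b), applied to $Q_n'$, gives $\sigma=0$. ∎

**Theorem 2.** *Let Assumption 1 hold.*

1. *The solution of (2) exists w.h.p. and satisfies $\|Q^{-\nu}-\Phi\|_\infty\to0$ in probability if and only if $\alpha=\infty$.*
2. *If $\alpha=\infty$, then for every $\nu\ge2$ and $\lambda>0$ the minimizer $(\hat P,\hat Q)$ of (3) is positive and matches the covariances w.h.p. Moreover, $\hat P\to1$ and $(\hat P/\hat Q)^\nu\to\Phi$ uniformly, in probability.*

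*Proof.* For $\alpha=\infty$, both claims follow from $\|\tilde U-U_0\|_\infty\to0$.

Suppose that consistency holds with $\alpha<\infty$. Choose a profile $f\ge1$, $f\not\equiv1$, with $\alpha\int\psi(f)<1$. Apply Proposition 4 to the sets on which $\|Q^{-\nu}-\Phi\|_\infty\le\varepsilon_n$, where $\varepsilon_n\to0$ slowly. The limit pair must be $(1,0)$, so $\Pi_\infty(f-1)=0$. This contradicts $\int\chi(f-1)>0$. ∎

**Remark 1.** The cepstral errors in [1, Theorem 1] are the Fourier coefficients of $\frac{\lambda\nu}{\nu-1}\hat P^{-\nu-1}$ indexed by $\Lambda\setminus\{0\}$. By Theorem 2, their $\ell^2$ norm tends to zero in probability when $\alpha=\infty$, although $\lambda$ is fixed.

**Remark 2.** For $\nu=1$, (1) is the Whittle negative log-likelihood of a stationary Gaussian Markov field with neighborhood $\Lambda$. For $d\ge3$, Theorem 1 identifies the sample size at which its minimizer becomes strictly positive. Below that size, the maximum entropy spectrum of [5, Theorem 2.1] has a nonzero singular part w.h.p., even if $y$ is white noise.

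## VI. Conclusions

For moments estimated from a complex Gaussian field, the regularity condition $\nu\ge d/2$ can be replaced by a condition on the sample size. The covariance matching problem has a rational solution above $\alpha_cM\log M$ samples and none below, and $\alpha_c$ is bounded independently of $d$ and $\nu$. In the whole range where this estimate is uniformly consistent, neither it nor the covariance–cepstral estimate needs $\nu$ to grow with the dimension.

We have not treated $\alpha=0$, the critical case $\alpha=\alpha_c$, or the exact constant for the joint problem (3). Real fields also require a further argument, because Proposition 2 uses the invariance of circular noise under frequency shifts.
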